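# On the Exactness and Optimal Convergence Rate of Stochastic Gradient MCMC with Unbounded Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient MCMC (SG-MCMC) algorithms with a fixed step size have biased invariant measures. Existing exact samplers need almost sure bounds on the noise, or knowledge of its law. We show that a known bound on the second moment is enough. We construct a Markov chain that sees the posterior only through unbiased stochastic gradients, has finite expected cost per step, and leaves the posterior exactly invariant. The noise may be unbounded, non-Gaussian and state dependent. With $L$ stochastic gradients, the *mean square error* (MSE) of the plain sample average is $O(1/L)$ given $2+\delta$ moments, and $O(\log^2L/L)$ given two moments. Both rates are optimal, uniformly in the dimension, among all algorithms that output a probability measure. More generally, an integral test on the tails of the noise decides whether the standard MCMC rate is attainable. Finally, if minibatch potentials of integrable oscillation can be stored and re-evaluated, a second chain is exact without knowing any bound.

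## 1 Introduction

In large-scale Bayesian learning, one samples a posterior $\rho\propto e^{-U}$ using noisy but unbiased estimates of $\nabla U$. The usual algorithms [1, 2] discretize a diffusion such as the 2nd-order Langevin dynamics
$$
d\theta=p\,dt,\qquad dp=-\nabla U(\theta)\,dt-Dp\,dt+\sqrt{2D}\,dB_t .\tag{1}
$$
They make two approximations: a numerical integrator with step size $h$, and a minibatch gradient in place of $\nabla U$. With the Euler integrator, the MSE after $L$ iterations decreases as $L^{-2/3}$ [3].

Chen, Ding and Carin [4] argued that a $K$th-order integrator gives an invariant measure within $O(h^K)$ of $\rho$ and an MSE of order $L^{-2K/(2K+1)}$. They drew two conclusions: gradient noise of bounded variance does not limit the accuracy of the invariant measure, and SG-MCMC can approach the standard rate $1/L$. For $K\ge2$, these bounds fail with independent minibatches; see also [5]. For example, Gaussian gradient noise of variance $\sigma^2$ raises the temperature of (1) by a factor $1+h\sigma^2/(2D)$ to leading order, however accurate the integrator is. The question remains whether some other SG-MCMC algorithm has these two properties.

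Recently, [6] obtained an $O(h^2)$ bias and an MSE of $L^{-4/5}$ for smooth noise with 24 moments. In [7], an $\epsilon$-accurate sample is produced at cost $\mathrm{polylog}(1/\epsilon)$ under sub-exponential noise, and bounded variance is shown to force a cost $\Omega(1/\epsilon)$. Exact subsampling chains [8, 9, 10] require almost sure bounds, and the penalty method [11] requires Gaussian noise. The rate $1/L$ is available from signed weights [12, 13] or multilevel differences [14], but these methods do not produce a chain that samples $\rho$.

Our main contributions are as follows.

*i*) Given a bound on the second moment of the stochastic gradient, we correct an SG-MCMC so that its invariant measure is exactly $\rho$, using only stochastic gradients. The correction applies to the splitting integrator of [4] at any step size.

*ii*) We determine the optimal MSE up to universal constants. Under a variance bound it is $\log^2L/L$, so the standard rate can be approached but not attained. Slightly more integrability gives $1/L$.

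*iii*) We show that neither the known bound nor the logarithms are needed when minibatch potentials of integrable oscillation can be revisited.

## 2 Preliminaries & Two Obstacles to Exactness

Let $\mu$ be a known $\sigma$-finite measure on $\mathbb R^d$, such as the prior or Lebesgue measure. Let $U\in C^1(\mathbb R^d)$, normalized by $U(0)=0$, and let $\rho\propto e^{-U}\mu$. A query at $x$ returns a fresh random vector $g(x)$ with mean $\nabla U(x)$. Its law is unknown and depends measurably on $x$. With $t$ uniform on $[0,1]$, one query gives
$$
X(\theta)=\theta\cdot g(t\theta),\qquad \mathbb EX(\theta)=U(\theta).
$$

**Assumption 1.** We know a measurable function $s(\theta)\ge1$ and a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$ with $\ell(1)=1$ such that, for every $\theta$,
$$
\mathbb E\big[X(\theta)^2\,\ell\big(|X(\theta)|/s(\theta)^2\big)\big]\le s(\theta)^2 .
$$

The tails enter our results only through
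$$
\ell_k=\ell(2^{k-1}),\qquad H_T=\sum_{k=1}^T\ell_k^{-1/2},\qquad T\in\{1,2,\dots,\infty\}.
$$
A second-moment bound corresponds to $\ell\equiv1$ and $H_T=T$. If $\|X(\theta)\|_{L^{2+\delta}}\le s_0(\theta)$, one can take $s=1+2s_0$ and $\ell(t)=\max(1,t)^\delta$, and then $H_\infty<\infty$.

We describe the integrator as a proposal mechanism.

**Definition 1.** A *proposal* maps $\theta$ to a random pair $(\theta',R)$ with $R>0$, possibly using stochastic gradients, such that for all $f\ge0$,
$$
\int\mathbb E_\theta[R\,f(\theta,\theta',R)]\,\mu(d\theta)=\int\mathbb E_\theta[f(\theta',\theta,1/R)]\,\mu(d\theta).\tag{2}
$$
The *ideal chain* accepts $\theta'$ with probability $\alpha=\min\{1,Re^{U(\theta)-U(\theta')}\}$.

Any $\mu$-reversible kernel is a proposal with $R=1$. Section 4 gives proposals based on (1). The ideal chain needs exact values of $U$, so it serves only as a benchmark.

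**Assumption 2.** The initial law of $\theta$ is at most $M\rho$. For some $\gamma\in(0,1]$, with $\theta\sim\rho$, we have $\mathbb E[\alpha\mid\theta]\ge\gamma$ almost surely and
$$
\tfrac12\mathbb E\big[\alpha\,(f(\theta')-f(\theta))^2\big]\ge\gamma\,\mathrm{Var}_\rho f\qquad\text{for all }f\in L^2(\rho).
$$

The display says that the ideal chain has spectral gap $\gamma$. If $\rho$ has no atoms, it implies the acceptance bound, by testing with indicators of small sets.

Two obstacles stand in the way of exactness.

1. The ideal accept/reject decision cannot be simulated at finite expected cost. An outlier of probability $\epsilon$ can move $\mathbb EX$ by $\sqrt\epsilon$ while keeping the variance bounded, but a procedure of finite expected cost sees it with probability $O(\epsilon)$. This is the mechanism behind the lower bound of [7].
2. The pseudo-marginal method [15] needs a nonnegative unbiased estimator of $e^{-U(\theta)}$. Jacob and Thiery [16] proved that none can be built from unrestricted unbiased estimates of $U(\theta)$.

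We avoid the first obstacle by showing that a moment bound removes the second, at a controlled cost and variance.

## 3 Convergence Analysis

This section defines the corrected chain and states its finite-time and stationary properties. Proofs are in the appendices.

### 3.1 The corrected chain

Fix $T$ with $H=H_T<\infty$. For a given $\theta$, put $X=X(\theta)$ and
$$
B=8Hs(\theta)^2,\qquad t_k=\frac{2^{1-k}}{8H\ell_k},\qquad 
b_k=\begin{cases}\ell_k^{-1/2},&k\le T,\\ 2^{T-k},&k>T.\end{cases}
$$
Let $m_k=\mathbb E[X;\,2^{k-1}B<X\le2^kB]$. These means are unknown, but Assumption 1 gives
$$
0\le m_k\le\mathbb E[X;\,X>2^{k-1}B]\le\frac{s(\theta)^2}{2^{k-1}B\ell_k}=t_k.\tag{3}
$$

We use Huber's linear Bernoulli factory [17]. Given $C>1$ and independent coins of unknown bias $q$ with $Cq\le1/2$, it returns a coin of bias exactly $Cq$, using at most $19C$ flips on average.

One query yields a coin of bias $m_k/(2^kB)$: draw $X$, and report heads with probability $X\mathbf 1\{2^{k-1}B<X\le2^kB\}/(2^kB)$. By (3), the factory applies with $C=2^{k-1}B/t_k$ and returns a coin of bias $m_k/(2t_k)$. We call this a *level-$k$ test*.

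**Algorithm 1 (the estimator $W(\theta)$).**

1. Draw a Poisson$(2B)$ number of copies of $X$. Each contributes a factor $1-X\mathbf 1\{X\le B\}/(2B)$.
2. For each $k\ge1$, run a Poisson$(r_k)$ number of level-$k$ tests, where $r_k=2^{1-k}b_kt_k$. Each test that shows tails contributes a factor $1+2^k/b_k$.
3. Return the product of all factors, multiplied by $\exp(-2\sum_kt_k)$.

The rates $r_k$ are summable, so only finitely many tests are run.

Step 1 is the Poisson estimator [18], and rare expensive levels are familiar from [19]. The new point is the sign of the corrections. A rare correction must be amplified, and an amplified estimate of $-m_k$ would make $W$ negative. We instead add an estimate of $2t_k-m_k$, which is never negative, and divide by the known constant $e^{2t_k}$.

**Lemma 1.** *Under Assumption 1, $W(\theta)>0$ and $\mathbb EW(\theta)=e^{-U(\theta)}$. Its expected cost is at most $320H^2s(\theta)^2$ stochastic gradients. Let $W^\circ$ be the estimator with all levels $k>T$ omitted from steps 2 and 3, so that $W^\circ=W$ when $T=\infty$. Then $w=W^\circ/\mathbb EW^\circ$ satisfies $\mathbb Ew^2\le2$ and $\mathbb E[1/w]\le2$.*

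**Algorithm 2 (corrected SG-MCMC).**

1. At $\theta_0$, compute two copies of $W(\theta_0)$ and keep one, with probability proportional to its value.
2. From the state $(\theta,W)$, draw a proposal $(\theta',R)$ and a fresh $W'=W(\theta')$. Move to $(\theta',W')$ with probability $\min\{1,RW'/W\}$, and otherwise stay. Repeat.

### 3.2 Finite-time error analysis

For a test function $\phi$, let $\bar\phi=\int\phi\,d\rho$ and $\hat\phi=\frac1n\sum_{l=1}^n\phi(\theta_l)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $H_\infty<\infty$, take $T=\infty$. For every $n$ and every $\phi\in L^2(\rho)$,*
$$
|\mathbb E\hat\phi-\bar\phi|\le\frac{80M\sqrt{\mathrm{Var}_\rho\phi}}{\gamma n},\qquad
\mathbb E(\hat\phi-\bar\phi)^2\le\frac{80M\,\mathrm{Var}_\rho\phi}{\gamma n}.
$$

*(b) In general, take a finite $T\ge\log_2n$. For $|\phi|\le1$, the bias and the MSE are at most $CM/(\gamma n)$, where $C$ is universal.*

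There is no term of order $h^K$, and neither $\phi$ nor the noise needs to be smooth. Suppose the cost of a proposal and $s(\theta')^2$ have finite means when $\theta\sim\rho$, and $s\in L^2(\rho)$. In terms of the expected number $L$ of stochastic gradients, both errors are then $O(1/L)$ with $2+\delta$ moments, and $O(\log^2L/L)$ with two moments. The step from Lemma 1 to Theorem 2 is a finite-time version of a variance result in [20].

### 3.3 Stationary invariant measures

**Theorem 3.** *Under Assumption 1, for every proposal and every $T$ with $H_T<\infty$, Algorithm 2 is reversible with respect to a probability measure whose $\theta$-marginal is exactly $\rho$. If Assumption 2 also holds, then $\hat\phi\to\bar\phi$ almost surely for every $\phi\in L^1(\rho)$.*

This is consistent with the lower bound of [7], which limits how fast a chain approaches $\rho$ and does not limit what it converges to.

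**Remark.** Exactness needs even less than a variance. Suppose only that $\mathbb E|X|^p\le s^p$ is known for some $p\in(1,2)$. Take $B=2s^{p/(p-1)}$, $t_k=2^{-(k-1)(p-1)}$ and $b_k=2^{-k}$. Again $m_k\le t_k$, so $W$ is positive, unbiased and of finite expected cost, and Theorem 3 holds with the same proof.

### 3.4 The optimal convergence rate

We next show that the factor $H^2$ is necessary. Fix $\sigma\ge1$ and $\ell$. Consider a known prior probability $\mu$ on the unit ball of $\mathbb R^d$, and all potentials and noise laws with
$$
|\nabla U(x)|\le1,\qquad\mathbb E\big[|g(x)|^2\,\ell(|g(x)|/\sigma^2)\big]\le\sigma^2\qquad\text{for all }x.\tag{4}
$$

A *sampler* is any randomized adaptive algorithm that makes at most $L$ queries in expectation and outputs a probability measure $\hat\rho$. It is not told the test function. This covers sample averages for every integrator, the weighted averages used with decreasing step sizes in [4], and importance sampling with nonnegative weights. Define
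$$
\mathcal R(L)=\sup_{d,\mu}\ \inf_{\text{samplers}}\ \sup_{U,\,g,\,|\phi|\le1}\mathbb E\big(\hat\rho(\phi)-\bar\phi\big)^2 .
$$

**Theorem 4.** *There are universal constants $c,C>0$ such that, for $L\ge C\sigma^2$ and $T=\lceil\log_2(L/\sigma^2)\rceil$,*
$$
c\,\frac{\sigma^2H_T^2}{L}\le\mathcal R(L)\le C\,\frac{\sigma^2H_T^2}{L}.
$$
*Algorithm 2 attains the upper bound. The lower bound holds in every dimension $d\ge2T$, with smooth potentials and test functions.*

Under a second-moment bound alone, therefore,
$$
\mathcal R(L)\asymp\frac{\sigma^2\log^2(L/\sigma^2)}{L}.
$$
The standard rate $1/L$ is attainable if and only if
$$
\int_1^\infty\frac{dt}{t\sqrt{\ell(t)}}<\infty .
$$
For example, a bound on $\mathbb E[|g|^2\log^a(e+|g|)]$ suffices exactly when $a>2$.

Signed weights escape this bound. Step 1 of Algorithm 1 with $B=\sigma^2$ and no truncation gives a signed unbiased estimator of bounded relative variance. Self-normalized importance sampling from $\mu$, clipped to $[-1,1]$, then has MSE $O(\sigma^2/L)$. Thus $H_T^2$ is the price of returning a probability measure.

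### 3.5 SG-MCMCs with stored minibatches

Suppose now that $U=\mathbb EU_\xi$, and that we can draw a minibatch $\xi$, keep it, and evaluate its continuous potential $U_\xi$ anywhere. No bound is then needed as an input.

Let $Q$ be a $\mu$-reversible kernel. The state is $\theta$ together with a finite set $\eta$ of pairs $(\xi,c)$, initially empty. Each pair imposes the constraint $U_\xi(\theta)\le c$.

**Algorithm 3.** Draw $\theta'\sim Q(\theta,\cdot)$ and write $\Delta_\xi=U_\xi(\theta')-U_\xi(\theta)$. Let $N$ be the number of stored constraints that $\theta'$ violates. Perform one of the following, each with probability $1/2$.

1. Draw a fresh $\xi$. With probability $\min\{1,\Delta_\xi^+/(N+1)\}$, store $(\xi,c)$, where $c$ is uniform between $U_\xi(\theta)$ and $U_\xi(\theta')$.
2. If $N=0$, move to $\theta'$. Otherwise choose a violated constraint $(\xi,c)$ uniformly, and delete it with probability $\min\{1,N/\Delta_\xi\}$.

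An unusually large minibatch is never clipped. It stays in memory longer. The construction combines the product slice sampler [21], Poisson minibatches [22] and birth–death moves [23].

**Theorem 5.** *Suppose $\Omega=\mathbb E[\sup U_\xi-\inf U_\xi]<\infty$, with extrema over the support of $\mu$. Then Algorithm 3 is reversible with respect to a probability measure whose $\theta$-marginal is exactly $\rho$. Suppose also that Assumption 2 holds for $Q$, and that $\mathbb E_\xi\Delta_\xi^2\le v^2$ for almost every proposed pair. Then*
$$
\mathbb E(\hat\phi-\bar\phi)^2\le\frac{12Me^{\Omega+4v}\,\mathrm{Var}_\rho\phi}{\gamma n},
$$
*and the expected number of stored minibatches never exceeds $\log M+e\Omega$. The algorithm uses neither $\Omega$ nor $v$.*

## 4 Practical Numerical Integrators

The symmetric splitting scheme ABOBA of [4] supplies a proposal. Let $\mu$ be Lebesgue measure, let $h,D>0$, and put $a=e^{-Dh/2}$. Start from $\theta_0=\theta$ and $p_0\sim\mathcal N(0,I)$. For $i=1,\dots,m$, set
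$$
x_i=\theta_{i-1}+\tfrac h2p_{i-1},\qquad
p_i=a\big(ap_{i-1}-hg_i+\sqrt{2Dh}\,\zeta_i\big),\qquad
\theta_i=x_i+\tfrac h2p_i,
$$
where $g_i=g(x_i)$ and the $\zeta_i$ are standard Gaussian. Return $\theta'=\theta_m$ and
$$
R=\exp\Big(\tfrac12|p_0|^2-\tfrac12|p_m|^2+\tfrac12\sum_i\big(|\zeta_i|^2-|\zeta_i^*|^2\big)\Big),\qquad
\zeta_i^*=\frac{ap_i-p_{i-1}/a+hg_i}{\sqrt{2Dh}}.
$$

**Lemma 6.** *For every $h$, $D$, $m$ and every noise law, this is a proposal in the sense of Definition 1.*

Such trajectory ratios appear in [24, 25], where the correction uses the exact potential. Algorithm 2 removes that requirement. It needs one estimator per trajectory, so its overhead is a constant factor once $m\gtrsim H^2s^2$. The accuracy of the integrator can affect $\gamma$, but it no longer affects the invariant measure.

**Remark.** Assumption 2 can be checked in standard cases. Let $U$ be $\lambda$-strongly convex and $\beta$-smooth with its minimum at $0$, and let $\kappa=\beta/\lambda$. The proposal $\mathcal N(\theta,I/(\beta d))$ has $\gamma\ge c/(\kappa d)$ for a universal $c$ [26]. If $\mathbb E|g-\nabla U|^3\le\sigma^3$, take $s_0(\theta)=|\theta|(\sigma+\beta|\theta|)$. In stationarity a step then costs $O(d\sigma^2/\lambda+\kappa^2d^2)$ stochastic gradients. The chain is exact and, from a warm start, has MSE $O(1/L)$ with a constant polynomial in $d$.

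## 5 Conclusion

Gradient noise with a known second-moment bound need not perturb the invariant measure of an SG-MCMC at all. It costs a factor $\log^2L$ in the dimension-free MSE, and we have characterized the tails for which this cost disappears.

The results have three limitations. The upper bounds depend linearly on the warm-start constant $M$. We have not optimized the dimension dependence for log-concave targets, and the lower bound uses a multimodal prior. Finally, on a finite dataset a correction can cost more than a full pass, so the methods are most relevant to streaming or simulated data, where no full pass exists.

---

# Supplementary Material

## A The Proof of Lemma 1

The factors in Algorithm 1 form a Poisson process of finite intensity, and each factor $f$ is at least $1/2$. Write $\int$ for integration against the intensity, and $Y$ for the product of the factors. The exponential formula gives
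$$
\mathbb EY=e^{\int(f-1)},\qquad
\frac{\mathbb EY^2}{(\mathbb EY)^2}=e^{\int(f-1)^2},\qquad
\mathbb EY\,\mathbb EY^{-1}=e^{\int(f-1)^2/f}.
$$
Put $a_k=2^k/b_k$, so that $r_ka_k=2t_k$.

**Mean.** Step 1 contributes $-\mathbb E[X;X\le B]$ to $\int(f-1)$. Level $k$ contributes
$$
r_ka_k\Big(1-\frac{m_k}{2t_k}\Big)=2t_k-m_k .
$$
The sum converges absolutely to $2\sum_kt_k-\mathbb EX$. Hence $\mathbb EW=e^{-U(\theta)}$.

**Cost.** Level $k$ uses at most $r_k\cdot19\cdot2^{k-1}B/t_k=19b_kB$ queries on average. Since $H\ge1$ and $\sum_kb_k\le H+1$, the total is at most
$$
B\big(2+19(H+1)\big)\le40HB=320H^2s^2 .
$$

**Moments.** Step 1 contributes at most $\mathbb EX^2/(2B)\le1/(16H)$ to $\int(f-1)^2$. A level $k\le T$ contributes at most $2t_ka_k=\ell_k^{-1/2}/(2H)$. Thus
$$
\log\mathbb Ew^2\le\tfrac1{16}+\tfrac12<\log2.
$$
For $\int(f-1)^2/f$, the corresponding contributions are at most $1/(8H)$ and $2t_k$. Thus $\log\mathbb E[1/w]\le\frac18+\frac12<\log2$. ∎

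## B The Proof of Theorem 2

We begin with a standard spectral estimate, in the spirit of [27]. Consider a $\Pi$-reversible chain $(Z_l)$ with Dirichlet form $\mathcal E$. For $G\in L^2(\Pi)$ with $\Pi(G)=0$, let $\|G\|_{-1}^2$ be the least constant $C$ such that $\Pi(GF)^2\le C\,\mathcal E(F)$ for all bounded $F$. It equals the integral of $1/(1-z)$ against the spectral measure of $G$.

For $z\in[-1,1)$, both $|\sum_{l=1}^nz^l|$ and $\frac1n\sum_{i,j=1}^nz^{|i-j|}$ are at most $2/(1-z)$. So if $Z_0$ has density $f_0\le M_0$ with respect to $\Pi$, the average $\hat G=\frac1n\sum_{l=1}^nG(Z_l)$ satisfies
$$
\mathbb E\hat G^2\le\frac{2M_0}n\|G\|_{-1}^2,\qquad
|\mathbb E\hat G|\le\frac2n\|f_0-1\|_{-1}\|G\|_{-1}.\tag{5}
$$

**Part (a).** Let $q_\theta$ be the law of $w=W(\theta)e^{U(\theta)}$, and set
$$
\Pi(d\theta,dw)=\rho(d\theta)\,w\,q_\theta(dw).
$$
The flow of accepted moves has weight $\min\{W,RW'\}$ against $\mu$, the proposal, and the laws of the two estimators. By (2) this flow is symmetric, so the chain is $\Pi$-reversible.

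In the following expectations, $\theta\sim\rho$, the pair $(\theta',R)$ is proposed from $\theta$, and $w\sim q_\theta$, $w'\sim q_{\theta'}$ are conditionally independent. Put $u=\min(1,w)$ and $u'=\min(1,w')$. Since $\min\{w,Re^{U(\theta)-U(\theta')}w'\}\ge\alpha uu'$,
$$
\mathcal E(F)\ge\tfrac12\mathbb E\big[\alpha uu'\,(F(\theta',w')-F(\theta,w))^2\big].
$$
Define
$$
\bar u=\mathbb E[u\mid\theta],\qquad \bar F=\mathbb E[uF\mid\theta]/\bar u,\qquad V=\mathbb E[u(F-\bar F)^2\mid\theta],
$$
and let primes denote values at $\theta'$. Expanding the square gives
$$
\mathcal E(F)\ge\tfrac12\mathbb E\Big[\alpha\big(\bar u\bar u'(\bar F'-\bar F)^2+\bar u'V+\bar uV'\big)\Big].\tag{6}
$$
Lemma 1 gives $\bar u=1-\frac12\mathbb E[|w-1|\mid\theta]\ge\frac12$. The law of $(\theta,\theta')$ weighted by $\alpha$ is symmetric. Assumption 2 therefore yields
$$
\mathcal E(F)\ge\frac\gamma4\mathrm{Var}_\rho\bar F+\frac\gamma2\rho(V).
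$$

Let $\Pi(G)=0$ and $|G(\theta,w)|\le G_*(\theta)$. Then
$$
\Pi(GF)=\mathbb E\big[wG(\bar F-\rho(\bar F))\big]+\mathbb E\big[wG(F-\bar F)\big].
$$
We have $\mathbb E[w\mid\theta]=1$ and $\mathbb E[w^2/u\mid\theta]\le\mathbb E[w+w^2\mid\theta]\le3$. By Cauchy–Schwarz,
$$
|\Pi(GF)|\le\rho(G_*^2)^{1/2}\Big(\sqrt{\mathrm{Var}_\rho\bar F}+\sqrt{3\rho(V)}\Big),
$$
and hence
$$
\|G\|_{-1}^2\le10\,\rho(G_*^2)/\gamma .\tag{7}
$$

Given $\theta_0$, the initial weight has density $\int\frac{2}{w+\tilde w}\,q_{\theta_0}(d\tilde w)$ with respect to $w\,q_{\theta_0}(dw)$. By Lemma 1, this is at most $4$. So $f_0\le4M$. Apply (7) to $\phi-\bar\phi$ and to $f_0-1$, and substitute into (5). This proves (a).

**Part (b).** Run a second chain with $W^\circ$ in place of $W$, using the same randomness. The chains agree unless one of the $n+2$ estimators runs a test of level $k>T$. This has probability at most
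$$
(n+2)\sum_{k>T}r_k\le(n+2)4^{-T}\le3/n .
$$
Moreover $\mathbb EW^\circ=e^{-U^\circ}$, where (3) gives $0\le U-U^\circ\le t_{T+1}\le1/(8n)$.

The posterior $\rho^\circ\propto e^{-U^\circ}\mu$ is therefore within a factor $e^{\pm1/(8n)}$ of $\rho$. The same holds for the acceptance probabilities and the accepted flow of its ideal chain. So Assumption 2 holds for $\rho^\circ$ with $\gamma/2$ and $2M$, and $|\rho^\circ(\phi)-\bar\phi|\le1/n$.

By Lemma 1, the proof of (a) applies to the second chain. Adding these errors proves (b). ∎

## C The Proof of Theorem 3

Reversibility and inequality (6) used only that $W$ is positive and unbiased, so they hold for every $T$. Since $\int w\,q_\theta(dw)=1$, the $\theta$-marginal of $\Pi$ is $\rho$.

Under Assumption 2, let $F$ be bounded with $\mathcal E(F)=0$. Since $\bar u>0$, inequality (6) shows that $\bar F$ is constant and $V=0$. Thus $F$ is constant, and the stationary chain is ergodic. The initial law is absolutely continuous with respect to $\Pi$, so Birkhoff's theorem applies. ∎

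## D The Proof of Theorem 4

Write $L_0=L/\sigma^2$, and assume that it exceeds a large universal constant.

**Upper bound.** On the unit ball $|X|\le|g|$, so Assumption 1 holds there with $s=\sigma$. Draw $\theta_0$ and all proposals independently from $\mu$. The oscillation of $U$ on the ball is at most $2$, so Assumption 2 holds with $M=e^2$ and $\gamma=e^{-2}$. Take
$$
n=\lfloor L_0/(320H_T^2)\rfloor-2 .
$$
By Lemma 1 the expected cost is at most $L$. Since $H_T\le T$, we have $n\asymp L_0/H_T^2$, and Theorem 2(b) gives the bound.

**Lower bound.** As in [7], rare outliers hide a change in the potential. We use many outlier scales at once and place them in separate regions.

*Step 1: the scales.* Let $S\ge1$ be the largest integer with $2^S\ell_S\le L_0^{1/4}$. We claim that $H_T\le CH_S$.

If $S+1\ge\frac18\log_2L_0$, then $T\le17S$, and the claim follows because $\ell_k^{-1/2}$ is nonincreasing. Otherwise $\ell_{S+1}\ge L_0^{1/8}$, so $H_T\le H_S+TL_0^{-1/16}\le CH_S$.

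*Step 2: the instances.* Let $J=4^T\ge L_0^2$ and $d\ge2T$. By volume comparison, the ball of radius $1/2$ contains $J$ points at mutual distances at least $1/4$.

Around the $j$th point, choose a smooth bump $0\le\chi_j\le1$ with $|\nabla\chi_j|\le32$. It equals $1$ within radius $1/16$ and is supported in the open ball of radius $1/8$, which we call cell $j$. The cells are disjoint. Let $\mu$ be uniform on the union of the inner balls.

Give the cells independent types $\tau_j$, with
$$
\mathbb P(\tau_j=0)=\tfrac12,\qquad\mathbb P(\tau_j=k)=\tfrac1{2S}\quad(1\le k\le S).
$$
A query at $x$ in a cell $j$ of type $k\ge1$ returns
$$
\frac{\sigma^22^{k-1}}{32}\nabla\chi_j(x)\quad\text{with probability}\quad\epsilon_k=\frac{4^{1-k}}{\sigma^2\ell_k}.
$$
In every other case it returns $0$. Up to an additive constant, the potential is
$$
U=\sum_ju_{\tau_j}\chi_j,\qquad u_0=0,\qquad u_k=\frac{2^{1-k}}{32\ell_k}\ge\frac{L_0^{-1/4}}{16}.
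$$
Every realization of the types satisfies (4).

Fix a sampler with worst-case risk $\mathcal R$. We may assume $\mathcal R\le T^2/L_0$, since otherwise the bound holds. Let $w_j=\hat\rho(\chi_j)\ge0$. Let $N_j$ count the queries at points where $\nabla\chi_j\ne0$. Expectations below also average over the types.

*Step 3: the sampler must spread its mass.* Test against $\sum_j\pm\chi_j$ with independent random signs. This gives $\mathbb E\sum_j(w_j-\rho(\chi_j))^2\le\mathcal R$. Since $\rho(\chi_j)\le2/J$,
$$
\mathbb E\sum_jw_j^2\le2\mathcal R+4/J.\tag{8}
$$

*Step 4: it must put mass on heavily queried cells.* For $1\le k\le S$, set
$$
c_k(\tau)=\mathbf 1\{\tau=k\}-\tfrac1S\mathbf 1\{\tau=0\},\qquad\phi_k=\sum_jc_k(\tau_j)\chi_j .
$$
Then $|\phi_k|\le1$ and $\rho(\phi_k)=Y/Z$, where
$$
Y=\frac1J\sum_jc_k(\tau_j)e^{-u_{\tau_j}},\qquad Z=\frac1J\sum_je^{-u_{\tau_j}}\in[\tfrac12,1].
$$
We have $\mathbb EY=(e^{-u_k}-1)/(2S)\le-u_k/(4S)$ and $\mathrm{Var}\,Y\le1/J$. Therefore
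$$
\mathbb E\hat\rho(\phi_k)\le-\frac{u_k}{4S}+\frac2{\sqrt J}+\sqrt{\mathcal R}.\tag{9}
$$

Now condition on the sampler's own randomness and on all queries and answers. This determines $w_j$ and $N_j$. The likelihood factors over cells, even with adaptive queries and stopping. There are two cases.

- If cell $j$ returned a nonzero answer, then $\tau_j\ne0$, so $c_k(\tau_j)\ge0$.
- Otherwise type $0$ has likelihood $1$, and type $k$ has likelihood $(1-\epsilon_k)^{N_j}$. The normalizing constant $z_j$ lies in $[\frac12,1]$. The conditional mean of $c_k(\tau_j)$ is
$$
\frac{(1-\epsilon_k)^{N_j}-1}{2Sz_j}\ge-\frac{\min(1,\epsilon_kN_j)}S .
$$

Multiply these bounds by $w_j$ and sum over $j$. This is where positivity of $\hat\rho$ is used. Comparison with (9) gives
$$
\mathbb E\sum_jw_j\min(1,\epsilon_kN_j)\ge\frac{u_k}4-S\Big(\frac2{\sqrt J}+\sqrt{\mathcal R}\Big)\ge\frac{u_k}8.\tag{10}
$$
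The last inequality holds for large $L_0$, because the subtracted term is at most $3T^2L_0^{-1/2}$.

*Step 5: summing the scales.* The sequence $\epsilon_k^{-1/2}$ at least doubles at each step. Hence, for every $N\ge0$,
$$
\sum_k\epsilon_k^{-1/2}\min(1,\epsilon_kN)\le4\sqrt N.
$$
Also $u_k\epsilon_k^{-1/2}=\sigma\ell_k^{-1/2}/32$. Multiply (10) by $\epsilon_k^{-1/2}$, sum over $k$, and use $\mathbb E\sum_jN_j\le L$:
$$
\frac{\sigma H_S}{256}\le4\,\mathbb E\sum_jw_j\sqrt{N_j}\le4\Big(L\,\mathbb E\sum_jw_j^2\Big)^{1/2}.
$$
By (8), $2\mathcal R\ge2^{-20}H_S^2/L_0-4/L_0^2$. For large $L_0$, Step 1 now gives $\mathcal R\ge cH_T^2/L_0$. ∎

## E The Proof of Theorem 5

**Invariant measure.** Let $P$ be the law of $\xi$. Let $\mathsf P$ be the law of a Poisson process with intensity $P(d\xi)\,dc$ on $\{\inf U_\xi\le c\le\sup U_\xi\}$. This intensity has total mass $\Omega$. Define
$$
\Pi(d\theta,d\eta)\propto\mu(d\theta)\,\mathsf P(d\eta)\,\mathbf 1\{U_\xi(\theta)\le c\text{ for all }(\xi,c)\in\eta\}.
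$$
The indicator has $\mathsf P$-mean $\exp(-\mathbb E[U_\xi(\theta)-\inf U_\xi])\propto e^{-U(\theta)}$. So the $\theta$-marginal is $\rho$. Given $\theta$, the set $\eta$ is Poisson, with the intensity restricted to $c\ge U_\xi(\theta)$.

Moves of $\theta$ preserve detailed balance because $Q$ is $\mu$-reversible.

For births and deaths, fix $(\theta,\theta')$. Let $\nu$ be the intensity restricted to $U_\xi(\theta)<c<U_\xi(\theta')$. Suppose $\eta$ has $N$ violated constraints. Step 1 adds $y=(\xi,c)$ with density $1/\max(\Delta_\xi,N+1)$ relative to $\nu$. Step 2 deletes $y$ from $\eta\cup\{y\}$ with probability
$$
\frac1{N+1}\min\Big\{1,\frac{N+1}{\Delta_\xi}\Big\}=\frac1{\max(\Delta_\xi,N+1)}.
$$
Mecke's formula for Poisson processes then gives detailed balance.

**Dirichlet form.** Given $(\theta,\theta')$, split $\eta$ into the violated constraints and the rest, $\eta_0$. The two parts are independent, and the law of $\eta_0$ is symmetric in $\theta,\theta'$. The total mass of $\nu$ is $a=\mathbb E\Delta_\xi^+\le v$. The measure $\rho(d\theta)Q(\theta,d\theta')e^{-a}$ is symmetric, because
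$$
U(\theta)+a=\mathbb E\max\{U_\xi(\theta),U_\xi(\theta')\}.
$$

For bounded $F$, write $D_yF=F(\theta,\eta\cup\{y\})-F(\theta,\eta)$. With expectations conditional on $(\theta,\theta')$, put
$$
A_1=\mathbb E\big(F(\theta',\eta_0)-F(\theta,\eta_0)\big)^2,\qquad
A_2=\mathbb E\int\frac{(D_yF)^2}{\max(\Delta_\xi,N+1)}\,\nu(dy).
$$
Then
$$
\mathcal E(F)=\int\big(\tfrac14e^{-a}A_1+\tfrac12A_2\big)\,d\rho\,dQ .
$$

**Comparison.** Let $\bar F(\theta)=\mathbb E_\Pi[F\mid\theta]$. Interpolate the intensity of the violated constraints as $t\nu$, for $0\le t\le1$. The derivative of the mean of $F$ in $t$ is the mean of $\int D_yF\,\nu(dy)$. The law at $t$ has density $t^Ne^{a(1-t)}$ relative to the law at $1$. Hence
$$
e^{-a}\big(\bar F(\theta)-\mathbb EF(\theta,\eta_0)\big)=\mathbb E\Big[j_N\int D_yF\,\nu(dy)\Big],\qquad
j_N=\int_0^1t^Ne^{-at}dt\le\frac1{N+1}.
$$
We have $\int\max(\Delta_\xi,N+1)\,d\nu\le v^2+(N+1)v$. Cauchy–Schwarz therefore gives
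$$
e^{-a}\big(\bar F(\theta)-\mathbb EF(\theta,\eta_0)\big)^2\le e^v(v^2+v)A_2 .
$$
Write $\bar F(\theta')-\bar F(\theta)$ as three differences, passing through $\mathbb EF(\theta',\eta_0)$ and $\mathbb EF(\theta,\eta_0)$. Assumption 2 and the symmetry above give
$$
\begin{aligned}
\gamma\,\mathrm{Var}_\rho\bar F
&\le\frac{e^v}2\int e^{-a}\big(\bar F(\theta')-\bar F(\theta)\big)^2\,d\rho\,dQ\\
&\le\frac{3e^v}2\int\big(e^{-a}A_1+2e^v(v^2+v)A_2\big)\,d\rho\,dQ
\le6e^{4v}\mathcal E(F).
\end{aligned}
$$
Since $\Pi((\phi-\bar\phi)F)=\mathrm{Cov}_\rho(\phi,\bar F)$, it follows that
$$
\|\phi-\bar\phi\|_{-1}^2\le6e^{4v}\,\mathrm{Var}_\rho\phi/\gamma .
$$

We have $\Pi(\eta=\emptyset\mid\theta)\ge e^{-\Omega}$. So the initial law, and every later law, is at most $Me^\Omega\Pi$. The MSE bound now follows from (5). Finally, $\mathbb E_\Pi e^{|\eta|}\le e^{(e-1)\Omega}$, and Jensen's inequality gives $\mathbb E|\eta|\le\log M+e\Omega$ at every step. ∎

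## F The Proof of Lemma 6

Describe a trajectory by $(\theta_0,p_0,\dots,p_m,g_1,\dots,g_m)$. The points $x_i$ and $\theta_i$ depend only on $\theta_0$ and the momenta. Let $P_x$ be the law of $g(x)$, and take the reference measure
$$
d\theta_0\,dp_0\cdots dp_m\prod_iP_{x_i}(dg_i).
$$
The trajectory has density proportional to $\exp(-\frac12|p_0|^2-\frac12\sum_i|\zeta_i|^2)$.

Time reversal maps it to $(\theta_m,-p_m,\dots,-p_0,g_m,\dots,g_1)$. This is an involution with unit absolute Jacobian in the position and momenta. It visits the same query points in reverse order, so it preserves the reference measure.

The Gaussian increments of the reversed trajectory are the $\zeta_i^*$. Thus $R$ is the ratio of the reversed density to the forward density, and changing variables by time reversal gives (2). ∎
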